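# Multicasting Correlated Sources to Doubly Exponentially Many Sinks over a Noiseless Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** Han gave a cut condition under which correlated stationary ergodic sources can be multicast over an acyclic network, when every link has a small extra capacity $\tau$ and every sink is allowed a small error probability. We ask how short the code can be. For a fixed source, $\tau$ and error probability, we show that block length $O(\log\log q)$ suffices for $q$ sinks on every noiseless acyclic network that meets the condition and connects each source to each sink. The size of the network plays no role. The order $\log\log q$ is optimal whenever the joint entropy rate exceeds $4\tau$, whereas deterministic linear codes and zero-error codes can need length $\Omega(\log q)$. The main step is a theorem on ordinary multicast at a fixed rate $h$: on any acyclic network, a suitable random linear code over a field of size $O((\log q)^{h-1})$ serves each sink with probability close to one.

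**Index terms:** network coding, correlated sources, multiple sinks, block length, field size, nonlinear codes, capacity function, matroid

## 1 Introduction

Ahlswede, Cai, Li and Yeung [1] showed that a single source can be multicast at the min-cut rate. Han [2] extended this to correlated stationary ergodic sources and arbitrary real capacities. His matching condition compares the conditional entropy rates of the sources with the capacity function of the network. It treats each sink separately, so adding sinks costs nothing in rate.

It does cost something in block length. The proof in [2] takes a union bound over all $2^{|V|}$ cuts, and so needs a block length proportional to the number of nodes. For noiseless links, algebraic methods do much better. Jaggi et al. [3] showed that any field with at least $q$ elements suffices for $q$ sinks, which corresponds to block length $O(\log q)$. Lehman and Lehman [4] gave networks that need an alphabet of order $\sqrt q$, even for nonlinear codes. Thus $\log q$ is the right order for exact, error-free multicast.

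Han's definition of transmissibility is more tolerant. Each link receives an extra capacity $\tau$, and each sink may err with probability $\varepsilon$. We show that under this definition the right order for noiseless networks is $\log\log q$. Fix $p$ sources of joint entropy rate $H$. Let $Q(n)$ be the largest number of sinks that can be served at block length $n$ on *every* noiseless acyclic network that meets the matching condition and connects each source to each sink. If $H>4\tau$, then

$$
\frac{\tau^2}{4p(H+\tau)}-o(1)\ \le\ \frac1n\log\log Q(n)\ \le\ 3\tau+o(1).
$$

Our codes are deterministic and nonlinear. The converse holds even if all nodes share unlimited randomness and only a fixed fraction of the sinks must be served. We determine the order of growth, but not the constant.

The difficulty lies in the depth of the network. A random code takes a small risk at every coding node, and these risks accumulate. Accordingly, the error bounds of Ho et al. [5] and of Balli, Yan and Zhang [6] grow with the number of coding links or nodes, even for one given sink. Pruning the network as in Langberg, Sprintson and Bruck [7] still leaves a number of coding nodes polynomial in $q$. We construct a random linear code in which each sink is exposed to only polylogarithmically many risks, however long its paths are.

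Small alphabets were known to suffice for special networks. Chekuri, Fragouli and Soljanin [8] studied average throughput and alphabet size for particular families. Etzion and Wachter-Zeh [9] served $2^{\Theta(n^2)}$ sinks on certain three-layer networks with surplus capacity. For arbitrary networks we know of no earlier guarantee better than block length $O(\log q)$, with or without errors.

Section 2 fixes the notation. Section 3 states the two theorems and derives the result on block length from the result on linear codes. Section 4 gives examples that delimit the theorems. Section 5 proves the result on linear codes and closes with comments on earlier methods.

## 2 Preliminaries and Notations

Logarithms are to base 2, and $[1,m]=\{1,\dots,m\}$.

*A. Sources and typical sequences*

Let $\Phi$ be a set of $p$ source nodes. They generate a jointly stationary ergodic process $X_\Phi=(X_s)_{s\in\Phi}$ with finite alphabets $\mathcal X_s$. For $S\subset\Phi$, put $\overline S=\Phi\setminus S$ and let $H(X_S)$ be the entropy rate of $X_S$. We write

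$$H=H(X_\Phi),\qquad H(X_S|X_{\overline S})=H-H(X_{\overline S}).$$

A sequence $\mathbf x_\Phi$ of length $n$ is *$\lambda$-typical* if

$$\left|-\tfrac1n\log\Pr\{X_S^n=\mathbf x_S\}-H(X_S)\right|<\lambda\qquad\text{for all nonempty }S\subset\Phi .$$

**Lemma 2.1** (Cover [10]; see also [2]). Fix $\lambda>0$. The probability that $X_\Phi^n$ is $\lambda$-typical tends to 1. At most $2^{n(H(X_S|X_{\overline S})+2\lambda)}$ typical sequences agree on $\overline S$ with a given typical sequence. □

*B. Networks and capacity functions*

A network $\mathcal N=(V,E,C)$ is a finite acyclic directed graph with real capacities $c_e\ge0$. It contains $\Phi$ and a disjoint set $\Psi$ of $q$ sinks, and no edge enters $\Phi$. The capacity function $\rho_{\mathcal N}(S)$ is the least total capacity of the edges leaving a node set that contains $S$ and omits some sink.

**Definition 2.1.** The network is *admissible* for $X_\Phi$ if there is a directed path from every source to every sink, and

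$$H(X_S|X_{\overline S})\le\rho_{\mathcal N}(S)\qquad(\emptyset\ne S\subset\Phi).\tag{2.1}$$

Condition (2.1) is the matching condition of [2]. The paths may use edges of capacity zero. They exist automatically if every source has positive entropy rate given the others.

*C. Encoding and decoding*

In an *$(n,\tau)$ code*, each edge $e$ carries, without noise, an element of a set of size at most $2^{n(c_e+\tau)}$. If $e$ leaves a source $s$, this element is a deterministic function of $X_s^n$. Otherwise it is a deterministic function of what the tail of $e$ receives. Each sink $t$ computes an estimate $\hat X^n_{\Phi,t}$ from what it receives. As in [2], its error probability is

$$\lambda_{n,t}=\Pr\{\hat X^n_{\Phi,t}\ne X_\Phi^n\}.$$

**Definition 2.2.** $Q(n,\tau,\varepsilon)$ is the supremum of the integers $q$ such that every admissible network with at most $q$ sinks has an $(n,\tau)$ code with $\lambda_{n,t}\le\varepsilon$ for all $t\in\Psi$.

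*D. Linear codes on graphs*

A *coding graph* has vertices $1,\dots,m$, of which $1,\dots,m_0$ are *roots*. Every other vertex $i$ has a nonempty set of parents $\mathrm{pa}(i)\subset[1,i-1]$. A vertex stands for one transmitted symbol. An *ancestor* of a set $A$ is a vertex with a directed path to $A$. Paths of length zero are allowed throughout.

A *linear code* over a field $\mathbb F$ assigns a vector $v_i\in\mathbb F^{m_0}$ to each vertex. Write $\langle B\rangle$ for the span of $\{v_i:i\in B\}$ and $d(B)$ for its dimension. The roots receive the standard basis, and $v_i\in\langle\mathrm{pa}(i)\rangle$ for $i>m_0$.

Let $r(B)$ be the largest number of vertex-disjoint paths from the roots to $B$. A set $A$ is *independent* if $r(A)=|A|$. A *demand* is a nonempty independent set. It *succeeds* under a linear code if $d(A)=|A|$, and *fails* otherwise.

For $i>m_0$ and $B\subset[1,i]$, define

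$$\partial_iB=\begin{cases}(B\setminus\{i\})\cup\mathrm{pa}(i)&\text{if }i\in B,\\ B&\text{otherwise.}\end{cases}$$

**Lemma 2.2.**

1. $r$ is the rank function of a matroid.
2. $d(B)\le r(B)$ for every linear code.
3. $r(B)\le r(\partial_iB)$ and $\langle B\rangle\subset\langle\partial_iB\rangle$.

*Proof.* Part 1 is due to Perfect [11] and Mason [12]. By Menger's theorem, some set of $r(B)$ vertices meets all paths from the roots to $B$. Its span contains $\langle B\rangle$, which gives part 2. For part 3, shorten a path ending at $i$ by one step, and use $v_i\in\langle\mathrm{pa}(i)\rangle$. □

## 3 Main Result

**Theorem 3.1.** For every source $X_\Phi$ as in Section 2.A, every $\tau>0$ and every $0<\varepsilon<1$,

$$\liminf_{n\to\infty}\frac1n\log\log Q(n,\tau,\varepsilon)\ \ge\ \frac{\tau^2}{4p(H+\tau)}.\tag{3.1}$$

If $H>4\tau$, then also

$$\limsup_{n\to\infty}\frac1n\log\log Q(n,\tau,\varepsilon)\ \le\ 3\tau.\tag{3.2}$$

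The direct part rests on the next theorem, which is proved in Section 5. Its bounds do not involve the size of the graph.

**Theorem 3.2.** Let $A_1,\dots,A_D$ be demands of size at most $h$ in a coding graph, with repetitions allowed. Put

$$G=2h^2\bigl(\log(2D)+2h\log(2h)\bigr).$$

Over every finite field of size $a\ge G$ there is a random linear code with the following properties.

1. Each $A_j$ fails with probability at most $2G^{h-1}/a$.
2. Let $w_1,\dots,w_D\ge0$ have sum at most 1, and let $J>0$. Suppose that, for every vertex $i$, the demands having $i$ as an ancestor have total weight at most $1/J$. Then for all $\beta>0$,

$$\Pr\Big\{\sum_{j:\,A_j\text{ fails}}w_j\ge\beta\Big\}\le\exp\Big(-J\Big(\beta-\frac{4G^{h-1}}a\Big)\Big).\tag{3.3}$$

**Remark 3.1.** Consider an acyclic single-source network with unit capacities and $q$ sinks, each of min-cut at least $h\ge2$. Take $h$ roots for the source symbols, one vertex for each edge, and one demand of size $h$ for each sink. By part 1, a field of size $O_h((\log 2q)^{h-1}/\varepsilon)$ lets each sink decode at the full rate $h$ with probability at least $1-\varepsilon$. In particular, some fixed linear code over this field serves a fraction $1-\varepsilon$ of the sinks. No extra capacity is used here. □

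**Remark 3.2.** The code constructed below puts at most $n(c_e+3\tau/4)+O(\log n)$ bits on edge $e$. Suppose the links are noisy and convey these bits with maximal error probabilities $\gamma_e$. Then sink $t$ errs with probability at most $\varepsilon+\sum_e\gamma_e$, the sum being over the edges upstream of $t$. Some dependence on the network size is then unavoidable (Example 2). □

*Proof of Theorem 3.1*

*1. Converse part:*

Fix $c$ with $2\tau<c\le H/2$, and put

$$b=\lceil2^{n(c+\tau)}\rceil,\qquad K=8b,\qquad L=\lceil16\,b\ln b\rceil .$$

Build a network as follows.

- Every source is joined to a node $o$ by an edge of capacity $H$.
- Node $o$ is joined by an edge of capacity $2c$ to the top node of a tree of depth $L$.
- Each tree node of depth less than $L$ feeds $K$ relays of its own. For each pair of these relays it has one child, fed by those two relays. All these edges have capacity $c$.
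- The tree nodes of depth $L$ are the sinks. Each also receives an edge of capacity $H-2c$ from $o$.

There is a flow of value $H$ from any source to any sink, so the network is admissible. It has $q=\binom K2^L$ sinks, and therefore

$$\log\log q=n(c+\tau)+O(\log n).\tag{3.4}$$

Fix any $(n,\tau)$ code. For a tree node $v$, let $M_v$ be the number of values taken by its input as $\mathbf x_\Phi$ varies. At a sink we disregard the direct edge from $o$. Then $M_v\le b^2$ at the top, and $M_v$ does not increase down the tree.

We claim that

$$M_v\ge2b\quad\Longrightarrow\quad\text{the average of }M_{v'}\text{ over the children }v'\text{ of }v\text{ is at most }\Big(1-\frac1{8b}\Big)M_v.\tag{3.5}$$

Let $\mathcal Z$ be the set of the $M=M_v$ inputs of $v$, and let $f_i:\mathcal Z\to[1,b]$ be the function sent to relay $i$. Let $d_i(z)$ and $d_{ij}(z)$ be the sizes of the fibres through $z$ of $f_i$ and of $(f_i,f_j)$. The child fed by relays $i$ and $j$ has at most $M-\Delta_{ij}$ inputs, where

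$$\Delta_{ij}=M-|(f_i,f_j)(\mathcal Z)|=\sum_z\frac{d_{ij}(z)-1}{d_{ij}(z)} .$$

Define $\alpha_i\in\mathbb R^{\mathcal Z\times\mathcal Z}$ by $\alpha_i(z,z')=d_i(z)^{-1/2}$ if $z\ne z'$ and $f_i(z)=f_i(z')$, and by $0$ otherwise. Since $d_{ij}\le\sqrt{d_id_j}$,

$$\alpha_i\cdot\alpha_j=\sum_z\frac{d_{ij}(z)-1}{\sqrt{d_i(z)d_j(z)}}\le\Delta_{ij}.$$

The function $\psi(y)=y^{-1/2}-y^{1/2}$ is convex and decreasing, and $\sum_z1/d_i(z)\le b$. By Jensen's inequality, the entries of $\alpha_i$ add up to

$$\sum_z\psi(1/d_i(z))\ \ge\ M\psi(b/M)\ \ge\ \frac M2\sqrt{\frac Mb}.$$

Apply the Cauchy–Schwarz inequality to the $M^2$ entries of the mean of the $\alpha_i$. This gives

$$\frac1{K^2}\sum_{i,j}\Delta_{ij}\ \ge\ \Big\|\frac1K\sum_i\alpha_i\Big\|^2\ \ge\ \frac M{4b}.$$

The terms with $i=j$ contribute at most $M/K=M/(8b)$ to the left side. Hence the average of $\Delta_{ij}$ over $i\neq j$ is at least $M/(8b)$, which proves (3.5).

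Now walk down the tree, choosing each child uniformly. By (3.5), each step multiplies the expectation of $M_v\mathbf 1\{M_v\ge2b\}$ by at most $1-1/(8b)$. At depth $L$ this expectation is at most $b^2e^{-L/(8b)}\le1$. So at most a fraction $1/(2b)$ of the sinks have $M_t\ge2b$.

At every other sink the whole input, including the direct edge, takes at most

$$2b\cdot2^{n(H-2c+\tau)}\le4\cdot2^{n(H-(c-2\tau))}$$

values. The sink decodes at most this many source sequences correctly. Take $0<\lambda<c-2\tau$. Each $\lambda$-typical sequence has probability at most $2^{-n(H-\lambda)}$. By Lemma 2.1, the sink is therefore correct with probability at most some $\eta_n\to0$ that does not depend on the code. Consequently

$$\frac1q\sum_{t\in\Psi}\lambda_{n,t}\ \ge\ 1-\eta_n-\frac1{2b}\ \longrightarrow\ 1.\tag{3.6}$$

Thus $Q(n,\tau,\varepsilon)<q$ for all large $n$. Using (3.4) and letting $c\downarrow2\tau$ gives (3.2). By averaging, (3.6) also holds when the nodes share randomness independent of the source.

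*2. Direct part:*

Let $\kappa$ be the right side of (3.1), and put

$$u=\tau/2,\qquad h_0=\lfloor H/u\rfloor+1,\qquad h=ph_0,\qquad a=2^{\lfloor un\rfloor},\qquad J=n2^{\kappa n}.$$

Since $h_0\le(2H+\tau)/\tau$, we have

$$h\kappa<u,\qquad p\kappa\le\tau/4.\tag{3.7}$$

Let $\mathbb F$ be the field with $a$ elements. Take any admissible network with $\log q\le2^{\kappa n}$. We construct a code for it when $n$ exceeds a threshold depending only on $X_\Phi$, $\tau$ and $\varepsilon$. A short header, computed from the source data, will select the linear code to be used.

*Step 1: Headers.* For each $s\in\Phi$, partition $\mathcal X_s^n$ into cells. Each sequence of probability greater than $1/J$ forms a cell by itself. The other sequences start as singleton *light* cells, and we merge two light cells whenever their total probability is at most $1/J$. At the end, at most one cell has probability at most $1/(2J)$. So there are at most $2J+1$ cells.

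Let $\sigma_s$ be the cell containing $X_s^n$, and let $\sigma=(\sigma_s)_{s\in\Phi}$. Let $\Lambda(\sigma)$ be the set of sources whose cell is light. For a node $i$, let $\Phi_i$ be the set of sources from which it can be reached.

Every edge leaving $i$ carries the header $(\sigma_s)_{s\in\Phi_i}$. Each sink then knows $\sigma$, and hence knows $X_s^n$ for all $s\notin\Lambda(\sigma)$. If there are no light cells, the headers alone suffice.

*Step 2: One coding graph for all headers.* Put $\mu_e=\lfloor c_e/u\rfloor+1$. Form a coding graph with the following vertices.

- The roots are the triples $(s,\omega,\ell)$, where $\omega$ is a light cell of source $s$ and $\ell\in[1,h_0]$.
- The other vertices are the triples $(e,\omega,\ell)$, where $e=(i,j)\in E$, $\ell\in[1,\mu_e]$, and $\omega$ is a tuple of cells indexed by $\Phi_i$ with at least one light entry.

If $i$ is a source, the parents of $(e,\omega,\ell)$ are the roots $(i,\omega,\cdot)$. Otherwise they are all vertices $(e',\omega',\ell')$ such that $e'$ enters $i$ and $\omega'$ is a restriction of $\omega$. This set is nonempty, because a source with a light entry in $\omega$ reaches $i$ through some edge $e'$.

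Call a vertex *active* under $\sigma$ if its label $\omega$ is a restriction of $\sigma$. All ancestors of an active vertex are active. Since every label contains a light cell,

$$\Pr\{\text{a given vertex is active}\}\le1/J.\tag{3.8}$$

For nonempty $S$, put $k_S=\lfloor H(X_S|X_{\overline S})/u\rfloor+1\le h_0$. Fix a sink $t$, a value of $\sigma$, and a nonempty $S\subset\Lambda(\sigma)$. Every cut between $S$ and $t$ contains an edge, and $\mu_e>c_e/u$. By (2.1), the integers $\mu_e$ on the cut add up to at least $k_S$. The integral max-flow min-cut theorem gives $k_S$ paths from $S$ to $t$ that use each edge $e$ at most $\mu_e$ times.

Assigning distinct indices $\ell$ turns these into vertex-disjoint paths of active vertices, starting at roots of $S$. Let $A(t,\sigma,S)$ consist of their $k_S$ last vertices, together with all active roots of the sources in $\Lambda(\sigma)\setminus S$. This is a demand of size at most $h$, and all its ancestors are active under $\sigma$.

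*Step 3: Choice of the linear code.* There are $D\le q2^p(2J+1)^p$ such demands, so $G=O(2^{\kappa n})$ in Theorem 3.2. By (3.7), $G^h/a\to0$. Put $\beta=\varepsilon2^{-p-2}$. For large $n$ we have $a\ge G$ and $4G^{h-1}/a\le\beta/2$.

Fix $t$ and $S$. Give $A(t,\sigma,S)$ the probability of the header $\sigma$ as its weight, and give all other demands weight zero. By (3.8), part 2 of Theorem 3.2 applies. The failed weight is at least $\beta$ with probability at most $e^{-\beta J/2}$. Moreover,

$$q2^pe^{-\beta J/2}\le2^p\,2^{2^{\kappa n}}e^{-\beta n2^{\kappa n}/2}\longrightarrow0 .$$

We can therefore fix one linear code whose failed weight is less than $\beta$ for all pairs $(t,S)$. Call $\sigma$ *good for $t$* if $A(t,\sigma,S)$ succeeds for all nonempty $S\subset\Lambda(\sigma)$. Then

$$\Pr\{\sigma\text{ is not good for }t\}\le\varepsilon/4\qquad(t\in\Psi).\tag{3.9}$$

*Step 4: Binning.* For each light cell, independently, draw a table that assigns independent uniform elements of $\mathbb F^{h_0}$ to the sequences in the cell. A source $s\in\Lambda(\sigma)$ places the entry for $X_s^n$ on its $h_0$ active roots. Each edge carries its header and the symbols of its active vertices, which its tail can compute with the fixed linear code. By (3.7), for large $n$ the number of bits on $e$ is at most

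$$\mu_e\log a+p\log(2J+1)\le n(c_e+3\tau/4)+O(\log n)\le n(c_e+\tau).$$

Choose $\lambda>0$ with $H(X_S|X_{\overline S})+2\lambda<uk_S$ for all nonempty $S$. Sink $t$ outputs the $\lambda$-typical sequence that is consistent with its headers and symbols, if there is exactly one.

For given tables, let $\pi_t$ be the total probability of the typical sequences $\mathbf x_\Phi$ whose header is good for $t$, but for which another typical $\mathbf x'_\Phi$ produces the same input at $t$. By Lemma 2.1 and (3.9), for large $n$,

$$\lambda_{n,t}\le\varepsilon/2+\pi_t.\tag{3.10}$$

Suppose that $\mathbf x_\Phi$ and $\mathbf x'_\Phi$ have the same good header $\sigma$ and differ exactly at the sources in $S\neq\emptyset$. Then $S\subset\Lambda(\sigma)$. The difference of their root symbols is uniform on the active roots of $S$ and zero on the other active roots.

Because $A(t,\sigma,S)$ succeeds, $k_S$ of the vectors received by $t$ are independent modulo those other roots. The two sequences thus give the same input at $t$ with probability at most $a^{-k_S}$. By Lemma 2.1, for large $n$,

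$$\mathbb E\,\pi_t\le\sum_{S\ne\emptyset}2^{n(H(X_S|X_{\overline S})+2\lambda)}a^{-k_S}\le\varepsilon/4 .$$

It remains to choose the tables for all sinks at once. McDiarmid's inequality [13] concerns a function of independent variables that changes by at most $\delta_j$ when the $j$th variable is changed. Such a function exceeds its mean by $y$ with probability at most $\exp(-2y^2/\sum_j\delta_j^2)$.

Only sequences with equal headers can be confused. Hence changing one table changes $\pi_t$ by at most the probability of its cell. The squares of these probabilities add up to at most $p/J$, and so

$$\Pr\{\pi_t>\varepsilon/2\text{ for some }t\}\le q\exp\Big(-\frac{\varepsilon^2J}{8p}\Big)\longrightarrow0 .$$

Fix tables with $\pi_t\le\varepsilon/2$ for all $t$. By (3.10), the resulting deterministic code has $\lambda_{n,t}\le\varepsilon$ at every sink. This proves (3.1). □

## 4 Examples

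*Example 1 (linear codes, and simultaneous decoding).* Let a single source emit independent fair bits, and let $\tau<1/2$. Join the source to $K$ relays, and join each pair of relays to a sink of its own. Give all edges capacity $1/2$. This is the usual combination network, and it is admissible.

Suppose first that the source encoders are deterministic and linear over $\mathrm{GF}(2)$, and take $K=2^n$. Each encoder has a nonzero vector in its kernel, so two encoders share such a vector $\mathbf z$. Their sink cannot distinguish $\mathbf x$ from $\mathbf x\oplus\mathbf z$, and errs with probability at least $1/2$. Here $q<4^n$.

Now allow arbitrary encoders and take $K=4^n$. Let $\mathcal D$ be the set of sequences that *all* sinks decode correctly. If $|\mathcal D|>2^{n(1/2+\tau)}$, then each encoder confuses some pair in $\mathcal D$. Two encoders then confuse the same pair, which is impossible. So all sinks are correct together with probability at most $2^{-n(1/2-\tau)}$. Here $q<16^n$.

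Thus the doubly exponential growth in Theorem 3.1 needs both nonlinear codes and the sink-by-sink error criterion of [2].

*Example 2 (noisy links).* Consider a line of $L$ binary symmetric channels with crossover probability $0<\theta<1/2$, each used $n$ times. Such a channel replaces each bit by a fresh fair bit with probability $2\theta$. With probability at least $1-\exp(-L(2\theta)^n)$, some channel replaces its entire block. The sink then learns nothing.

So for a source with $H>0$, a single sink already needs $n=\Omega(\log L)$. This effect is well known; see Niesen, Fragouli and Tuninetti [14].

*Example 3 (the field must grow).* Take the tree of the converse part by itself, with unit capacities and two source symbols at the top. Let $K=L=2(a+1)$, and use any scalar linear code over a field of size at most $a$.

The $K$ relay vectors of a tree node lie on at most $a+1$ lines through the origin. At least $K/2$ of the $\binom K2$ pairs are therefore dependent. Rank lost at a node is never regained below it. Hence the fraction of sinks that can decode is at most

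$$\Big(1-\frac1{K-1}\Big)^K<\frac1e .$$

Since $\log q\le2K\log K$, the field in Remark 3.1 needs size $\Omega(\log q/\log\log q)$ when $\varepsilon\le1/2$. For $h=2$, the exponent $h-1$ of the logarithm is thus optimal.

## 5 Linear Codes over Small Fields

We now prove Theorem 3.2. Each demand is traced backward through the graph. Where few traces pass through a vertex, the code protects all of them. Where many pass, the vertex becomes a *hub*, and one new demand is created on behalf of them all. This halves the number of demands of a given size, at the price of a bounded number of risks and of smaller demands for each trace.

*A. Accidents*

Let $i>m_0$ and $B\subset[1,i-1]$. A linear code has an *accident at $(i,B)$* if

$$\langle\mathrm{pa}(i)\rangle\not\subset\langle B\rangle\quad\text{and}\quad v_i\in\langle B\rangle .$$

The following lemma depends only on the graph, not on the field.

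**Lemma 5.1.** In the setting of Theorem 3.2, there is a set of pairs $(i,B)$, called *guards*, and for each $j$ a set $\mathcal R(A_j)$ of such pairs, called *risks*, with the following properties.

1. Each vertex $i$ is the first entry of at most $G/2$ guards.
2. $|\mathcal R(A_j)|\le G^{h-1}$, and $i$ is an ancestor of $A_j$ for every $(i,B)\in\mathcal R(A_j)$.
3. If a linear code has no accident at any guard, and none at any pair in $\mathcal R(A_j)$, then $A_j$ succeeds.

*Proof of Theorem 3.2.* Choose $v_{m_0+1},\dots,v_m$ in order. Let $v_i$ be uniform among the vectors of $\langle\mathrm{pa}(i)\rangle$ that cause no accident at a guard. Each guard excludes at most one proper subspace, that is, a fraction at most $1/a$. Since $a\ge G$, at least half of $\langle\mathrm{pa}(i)\rangle$ remains.

Hence, given $v_1,\dots,v_{i-1}$, an accident at any specified pair $(i,B)$ has probability at most $2/a$. Part 1 follows from Lemma 5.1 and the union bound.

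For part 2, let $Y_i$ be the total weight of those $A_j$ that suffer an accident at a pair in $\mathcal R(A_j)$ with first entry $i$. The failed weight is at most $\sum_iY_i$. The ancestor condition gives $0\le JY_i\le1$.

Let $\nu_{ij}$ be the number of pairs in $\mathcal R(A_j)$ with first entry $i$. Since $e^y\le1+2y$ on $[0,1]$,

$$\mathbb E\bigl[e^{JY_i}\mid v_1,\dots,v_{i-1}\bigr]\le\exp\Big(\frac{4J}a\sum_jw_j\nu_{ij}\Big).$$

The right side is not random. Successive conditioning gives $\mathbb E\exp(J\sum_iY_i)\le\exp(4JG^{h-1}/a)$, and Markov's inequality gives (3.3). □

The next three subsections prove Lemma 5.1.

*B. Construction of guards and risks*

Make $(i,\emptyset)$ a guard for every $i>m_0$. If these guards have no accident, then by induction all $v_i$ are nonzero, and every demand of size 1 succeeds.

Larger demands are handled in *rounds* $k=h,h-1,\dots,2$, and each round consists of *stages*. The first stage of round $k$ handles all demands of size $k$, whether given or created in earlier rounds. A stage creates two kinds of new demands:

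- *successors*, of size $k$, which go to the next stage;
- *supports*, of size less than $k$, which are left for later rounds.

The round ends when a stage creates no successor. We describe one stage of round $k$.

**Hubs.** For a vertex $x>m_0$, define its *frontiers* by

$$F_x(x)=\{x\},\qquad F_{i-1}(x)=\partial_iF_i(x)\quad(m_0<i\le x).$$

As $i$ decreases, the rank $r(F_i(x))$ starts at 1 and never decreases. When $x$ is declared a hub, we attach the following objects to it.

- If $r(F_i(x))\ge k$ for some $i$, let $i(x)$ be the largest such $i$. Choose an independent $k$-subset of $F_{i(x)}(x)$ as the *successor* of $x$. If there is no such $i$, put $i(x)=m_0$ and create no successor. In both cases $i(x)<x$.
- For each value $f<k$ taken by $r(F_i(x))$, take the largest $i$ with this value. Choose an independent $f$-subset of $F_i(x)$ as a *support* of $x$.
- A *pivot* of $x$ is an index $i$ with $i(x)<i\le x$ and $r(F_{i-1}(x))>r(F_i(x))$.

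A hub has at most $k-1$ supports and at most $k-1$ pivots. If all its supports succeed, then

$$\langle F_{i-1}(x)\rangle=\langle F_i(x)\rangle\quad\text{whenever }i(x)<i\le x\text{ and }i\text{ is not a pivot of }x.\tag{5.1}$$

Indeed, both frontiers have the same rank $f<k$. The support of size $f$ lies in $F_{i'}(x)$ for some $i'\ge i$. By Lemma 2.2, the two spans are nested and

$$f\le d(F_i(x))\le d(F_{i-1}(x))\le f .$$

**Traces.** Each demand $A$ of the stage has a *trace*. All traces run together through the times $i=m,m-1,\dots$. At time $i$, a trace has a set $P_i\subset[1,i]$ and a set $Z_i$ of hubs. Put

$$U_i=P_i\cup\bigcup_{x\in Z_i}F_i(x).$$

We start with $P_m=A$ and $Z_m=\emptyset$, and maintain the invariant

$$r(U_i)\ge k,\quad\text{and no proper subset of }P_i\text{ achieves this with the same }Z_i.\tag{5.2}$$

The trace *stops* at time $i$ if $i=m_0$, or if $i=i(x)$ for some $x\in Z_i$. If it stops at a time $i>m_0$, pick one such $x$ and call its successor the *successor of $A$*. That successor is contained in $U_i$.

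Now consider the traces that are still running after this test at time $i$. Declare vertex $i$ a hub if $i\in P_i$ for at least $2k$ of them. Each running trace then makes one of two moves.

(a) *Suppose $i\in P_i$ and $i$ is not a hub.* By (5.2), $i$ lies in no $F_i(x)$ with $x\in Z_i$, and $r(U_i\setminus\{i\})=k-1$. Since $r(\partial_iU_i)\ge k$ and $r$ is a matroid rank function, some $y\in\mathrm{pa}(i)$ satisfies $r((U_i\setminus\{i\})\cup\{y\})=k$. Put

$$P'=(P_i\setminus\{i\})\cup\{y\},\qquad Z_{i-1}=Z_i .$$

Make $(i,U_i\setminus\{i\})$ a guard.

(b) *Otherwise,* put

$$P'=P_i\setminus\{i\},\qquad Z_{i-1}=Z_i\cup(P_i\cap\{i\}).$$

Then

$$U_i=P'\cup\bigcup_{x\in Z_{i-1}}F_i(x),\qquad\partial_iU_i=P'\cup\bigcup_{x\in Z_{i-1}}F_{i-1}(x).\tag{5.3}$$

The move is *critical* if $i$ is a pivot of some $x\in Z_{i-1}$. In that case, record $(i,U_i\setminus\{i\})$ as a *direct risk* of $A$. Also create, as a support, an independent $(k-1)$-subset of $U_i\setminus\{i\}$. It exists because $r(U_i)\ge k$.

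After either move, $P'\cup\bigcup_{x\in Z_{i-1}}F_{i-1}(x)$ has rank at least $k$. Let $P_{i-1}$ be a minimal subset of $P'$ for which this remains true. This restores (5.2), and $U_{i-1}\subset\partial_iU_i$.

The *supports of $A$* are those created by its critical moves, together with those of the hubs that its trace acquires.

Finally, put $\mathcal R(A)=\emptyset$ if $|A|=1$. Otherwise, let $\mathcal R(A)$ be the union of the direct risks of $A$ and the sets $\mathcal R(A')$, where $A'$ ranges over the supports of $A$ and its successor, if any. The next subsection shows that this recursion is finite.

*C. Counting*

The quantity $|P_i|+|Z_i|$ never increases along a trace. So a trace in round $k$ acquires at most $k$ hubs. It therefore has at most $k(k-1)$ direct risks and at most $2k(k-1)$ supports.

Each hub is acquired by at least $2k$ traces. Thus a stage has at most half as many hubs as demands, and the next stage has at most half as many demands.

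Let $D_k$ be the number of demands of size at most $k$ at the start of round $k$. The round runs at most $2D_k$ traces, so

$$D_{k-1}\le(1+4k(k-1))D_k\le(2h)^2D_k .$$

Hence $D_k\le(2h)^{2h}D$ for all $k$. The number of stages in any round is therefore at most

$$g=\log(2D)+2h\log(2h)=\frac G{2h^2}.$$

In a stage of round $k$, a vertex receives at most $2k-1$ guards, since move (a) is never made at a hub. Its total number of guards is at most

$$1+g\sum_{k=2}^h(2k-1)\le gh^2=G/2 .$$

This proves part 1 of Lemma 5.1.

Let $R_k$ be the largest size of $\mathcal R(A)$ over demands of size at most $k$, taken as 0 if there are none. Then $R_1=0$. A chain of successors contains at most $g$ demands, so $R_k\le g(k^2+2k^2R_{k-1})$. It follows that

$$R_k+1\le G(R_{k-1}+1),$$

and $R_h\le G^{h-1}$. All sets $U_i$ of a trace, and all frontiers of its hubs, consist of ancestors of its demand. The ancestor property thus passes through the recursion. This proves part 2.

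*D. Verification*

Take a linear code with no accident at any guard. Let $A$ be a demand of size $k\ge2$. Suppose that its supports and its successor, if any, succeed, and that there is no accident at its direct risks. By induction along the recursion, it is enough to show that $A$ succeeds.

We prove that $d(U_i)\ge k$, going forward in $i$ from the stopping time of the trace. If that time is $m_0$, then $U_{m_0}$ consists of at least $k$ roots. Otherwise $U_i$ contains the successor of $A$. In both cases the claim holds at the stopping time.

Now assume $d(U_{i-1})\ge k$, and consider the move made at time $i$.

Suppose it is a noncritical move of type (b). The trace has not stopped, so $i(x)<i\le x$ for every $x\in Z_{i-1}$. Equations (5.1) and (5.3) give

$$\langle U_i\rangle=\langle\partial_iU_i\rangle\supset\langle U_{i-1}\rangle ,$$

and hence $d(U_i)\ge k$.

In the remaining cases put $B=U_i\setminus\{i\}$. Then $d(B)\ge k-1$. For move (a), this follows from $U_{i-1}\subset B\cup\{y\}$. For a critical move, it follows because $B$ contains a successful support of size $k-1$.

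If $d(B)\ge k$, we are done. If $d(B)=k-1$, then $U_{i-1}\subset B\cup\mathrm{pa}(i)$ forces $\langle\mathrm{pa}(i)\rangle\not\subset\langle B\rangle$. The pair $(i,B)$ is a guard or a direct risk, so it has no accident. Hence $v_i\notin\langle B\rangle$, and $d(U_i)=k$.

Since $U_m=A$, the demand succeeds. This proves part 3 and completes the proof of Lemma 5.1. □

**Remark 5.1** (*Earlier methods*). A guard is the independence test of Jaggi et al. [3], and a construction without hubs would essentially be their algorithm. A risk is the event that the analyses of random linear coding [5], [6] pay for at every coding link or node. The new ingredient is the hub. By (5.1), a trace passes through the history of a hub with at most $k-1$ direct risks, and leaves the rest to smaller demands and to one shared successor. The halving argument was suggested by the heavy-path decomposition of trees [15]. □

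**Remark 5.2** (*Derandomization*). Replacing a random code by a short list of codes, and transmitting the index, is Ahlswede's elimination technique [16]; see also Newman [17]. A related effect gives the doubly exponential growth of identification codes [18], and headers are standard in network coding [19]. In our setting, separate sources cannot agree on an index and have no randomness besides their data. Step 2 and part 2 of Theorem 3.2 overcome this by letting each node use only the headers of the sources that reach it. The binning in Step 4 follows Cover [10]. □

**Remark 5.3** (*Open questions*). The constants in (3.1) and (3.2) differ by the factor $12p(H+\tau)/\tau$. The dependence on $H/\tau$ comes from the exponent $h-1$ in Theorem 3.2. Example 3 shows that this exponent is right for $h=2$. We do not know whether it must grow with $h$. □
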